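# Sharp thresholds for low-rank matrix recovery by flat minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the interpolating solutions of an overparameterized matrix factorization, those of least Hessian trace are known to recover a low-rank ground truth. The known proof treats flatness as a small perturbation of the nuclear norm. We determine how far these guarantees extend, and find that flat minima have thresholds of their own. Under restricted isometry of any order, we identify the sharp constant. It is strictly worse than that of nuclear norm minimization: at order $4r$, for instance, it is $1/2$ instead of $\sqrt3/2$. For Gaussian bilinear sensing of tall matrices of fixed rank, we identify the sharp sample size, and here flat minima are strictly better. At rank one they need about $2.30$ measurements per row, whereas nuclear norm minimization needs about $2.90$. We close with an example in which flat minima succeed from as many measurements as there are degrees of freedom.

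## 1 Introduction

An overparameterized model fits its training data in many ways, and its accuracy depends on which fit is selected. Two selection rules receive particular attention: **small norm** of the weights and **flatness** of the loss. Ding, Drusvyatskiy, Fazel, and Harchaoui [5] compared them for low-rank matrix recovery. They showed that the interpolants of least Hessian trace recover the ground truth under a strong restricted isometry property (RIP), or from a sufficiently large multiple of $r(d_1+d_2)$ random measurements. Gatmiry et al. [7] proved approximate recovery for deeper factorizations. Stéphanovitch and Stromme [13] showed that, for Gaussian matrix sensing, stochastic gradient descent with label noise approaches these flat solutions.

All three analyses work in regimes where the flatness penalty is close to a function of the nuclear norm. One might therefore attribute the success of flat minima entirely to this proximity, as suggested in [10]. A perturbation argument cannot test that explanation, because it stops applying well before either rule stops working. This leads to our question:

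> *Where exactly do flat minima cease to recover the ground truth, and does this happen before or after norm-minimal solutions do?*

### 1.1 Problem setting: flat and norm-minimal factorizations

Let $M_\natural\in\mathbb R^{d_1\times d_2}$ have rank $r$, and let $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$. For a width $k\ge r$, consider
$$f(L,R)=\|\mathcal A(LR^\top-M_\natural)\|_2^2,\qquad L\in\mathbb R^{d_1\times k},\ R\in\mathbb R^{d_2\times k}.$$
Following [5], a zero of $f$ is **norm-minimal** if it minimizes $\|L\|_F^2+\|R\|_F^2$ among all zeros. It is **flat** if it minimizes the scaled trace $d_1^{-1}\operatorname{tr}\nabla_L^2f+d_2^{-1}\operatorname{tr}\nabla_R^2f$ among all zeros. We say that $(L,R)$ *recovers* $M_\natural$ if $LR^\top=M_\natural$.

By [5, Lemma 3.1], the scaled trace equals $2m(\|D_1L\|_F^2+\|D_2R\|_F^2)$, where
$$D_1=\Big(\frac1{md_2}\sum_iA_iA_i^\top\Big)^{1/2},\qquad D_2=\Big(\frac1{md_1}\sum_iA_i^\top A_i\Big)^{1/2}.$$
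When $D_1,D_2$ are invertible, the products $LR^\top$ of flat solutions are exactly the minimizers of
$$\min_{\operatorname{rank}X\le k}\ \|D_1XD_2\|_*\quad\text{subject to}\quad\mathcal A(X)=\mathcal A(M_\natural)\tag{1}$$
[5, Theorem 3.2]. Replacing $D_1,D_2$ by identity matrices gives the products of norm-minimal solutions. Our answer is that the two rules are not ordered:

> *Flat minima fail earlier for worst-case RIP maps, and later for Gaussian bilinear sensing of tall matrices.*

### 1.2 Main results and outline of the paper

Section 2 treats deterministic maps. We say that $\mathcal A$ satisfies *$(s,\kappa)$-RIP* if, for some $\nu>0$,
$$\nu\|X\|_F^2\le\tfrac1m\|\mathcal A(X)\|_2^2\le\kappa\nu\|X\|_F^2\qquad\text{whenever }\operatorname{rank}X\le s.$$
The customary isometry constant is $\delta_s=(\kappa-1)/(\kappa+1)$. For $t>0$, let $\kappa_\star(t)$ be the unique $\kappa>1$ with
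$$t=\begin{cases}\kappa-1/\kappa,&\kappa\le2,\\ 1+\kappa(\kappa-1)^2/4,&\kappa\ge2.\end{cases}\tag{2}$$
The two branches meet at $t=3/2$.

**Theorem 1.1 (Restricted isometry (Informal)).** *Let $s\ge2$. Under $(s,\kappa)$-RIP with $\kappa<\kappa_\star(s/r)$, every flat solution recovers $M_\natural$. If $\kappa\ge\kappa_\star(s/r)+1/r$, all flat solutions can have products orthogonal to $M_\natural$, while all norm-minimal solutions recover it.*

In terms of $\delta_s$, the thresholds compare as follows.

| Order $s$ | $r$ | $2r$ | $4r$ | $5r$ |
|---|---|---|---|---|
| Flat, sufficient by [5, Lemmas 4.7 and 4.8] | – | – | – | $0.067$ |
| Flat, sharp (this paper) | $\sqrt5-2$ | $0.397$ | $1/2$ | $0.527$ |
| Nuclear norm, sharp [1, 16] | $1/3$ | $0.707$ | $0.866$ | $0.894$ |

The gap widens with the order. We have $\kappa_\star(t)\sim(4t)^{1/3}$, whereas the nuclear norm tolerates $\kappa\sim4t$. A slack of order $1/r$ also appears in the known sharpness results for the nuclear norm [1, 17]. Ours disappears at $s=4r$, where the constant $1/2$ is optimal for every $r$.

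Section 3 treats Gaussian bilinear sensing, in which $A_i=a_ib_i^\top$ for independent standard Gaussian vectors $a_i,b_i$. Both rules are known to succeed when $m\ge Cr(d_1+d_2)$ for an unspecified constant $C$ [2, 5].

**Theorem 1.2 (Bilinear sensing (Informal)).** *Fix $r$ and suppose $\log d_1\ll d_2\ll d_1$. Flat and norm-minimal solutions pass from constant error to exact recovery at $m=\alpha_{\rm flat}d_1$ and $m=\alpha_{\rm norm}d_1$, respectively. The constants are explicit, and $\alpha_{\rm flat}<\alpha_{\rm norm}$ for every $r$.*

Near these sample sizes $D_1$ is far from the identity, and its fluctuations are what help. Foygel et al. [6] suggested, for matrix completion, that weighting the nuclear norm by the empirical design may be beneficial even when the true design is uniform. Theorem 1.2 proves such an effect for bilinear sensing.

Section 4 gives a separation that also holds for square matrices, with random sign vectors and the target $e_1e_1^\top$. Section 5 discusses what remains open.

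**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. If $M=U\Sigma V^\top$ is a compact singular value decomposition, the directional derivative of the nuclear norm at $M$ is
$$\partial_M(Z)=\langle UV^\top,Z\rangle+\|(I-UU^\top)Z(I-VV^\top)\|_*.\tag{3}$$
By convexity, $\|M+Z\|_*\ge\|M\|_*+\partial_M(Z)$. "With high probability" (w.h.p.) means with probability tending to one, and $o(1)$ terms tend to zero in probability. In Sections 3 and 4, the positive constants $c,C,\eta$ do not depend on the dimensions and may change from line to line.

## 2 Flat minima under RIP: the sharp constant

Fix integers $r\ge1$ and $s\ge2$, and set
$$t=\frac sr,\qquad\ell=\kappa_\star(t),\qquad\rho=\min\Big\{1,\frac2{\ell(\ell-1)}\Big\},\qquad N=\Big\lceil\frac{\ell r}\rho\Big\rceil.$$
Note that $\ell\le N\rho/r<\ell+1/r$. This section proves the following theorem.

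**Theorem 2.1 (Sharp RIP threshold).**

1. *If $\mathcal A$ satisfies $(s,\kappa)$-RIP with $\kappa<\ell$, then for every $M_\natural$ of rank $r$ and every $k\ge r$, all flat solutions recover $M_\natural$.*
2. *If $\kappa>N\rho/r$, then for all large $d$ there are an $(s,\kappa)$-RIP map on $\mathbb R^{d\times d}$ and a rank $r$ matrix $M_\natural$ with the following property. For every $k\ge N$, all flat solutions satisfy $\langle LR^\top,M_\natural\rangle=0$, and all norm-minimal solutions recover $M_\natural$.*

For $s=4r$ we have $\ell=3$, $\rho=1/3$, and $N=9r$, so the two parts meet at $\kappa=3$.

### 2.1 Recovery below the threshold

We will use the sparse representation of a polytope [1] in the following form. Suppose that $y\ge0$, $\|y\|_\infty\le\omega$, and $\|y\|_1\le\omega l$ for an integer $l\ge0$. Then
$$y=\mathbb Ew\ \text{ for a random $l$-sparse $w$ with }\operatorname{supp}w\subseteq\operatorname{supp}y\text{ and }\|w\|_\infty\le\omega.\tag{4}$$
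Indeed, the vertices of $\{w:0\le w_i\le\omega,\ \sum w_i\le\omega l\}$ are $l$-sparse.

The next lemma bounds how concentrated the spectrum of a kernel element can be. For $t\ge3/2$ it is essentially the argument of Cai and Zhang [1]. For $t<3/2$, the head–tail constants recorded in [17] fall short of what we need. There we also subsample the leading singular values, an idea used by Zhang and Li [16], and then interpolate in the size of the subsample.

**Lemma 2.2 (Spectrum of kernel elements).** *Suppose $r\le\min\{d_1,d_2\}$ and $\mathcal A$ satisfies $(s,\kappa)$-RIP with $\kappa<\ell$. Then every nonzero $Z\in\ker\mathcal A$ satisfies*
$$\sum_{i>r}\sigma_i(Z)>\ell\sum_{i\le r}\sigma_i(Z).$$

*Proof.* Scale $\mathcal A$ so that $\nu=1$. Suppose that $Z=U\operatorname{diag}(h)V^\top$ violates the claim, where $h$ lists its singular values. Scale $Z$ so that $h_1+\dots+h_r=r$. Then
$$\sum_{i\le r}h_i^2\ge r,\qquad h_i\le1\ \text{ for }i>r,\qquad\sum_{i>r}h_i\le\ell r.$$
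Define the symmetric bilinear form
$$\mathsf B(x,y)=\kappa\langle x,y\rangle-\tfrac1m\big\langle\mathcal A(U\operatorname{diag}(x)V^\top),\mathcal A(U\operatorname{diag}(y)V^\top)\big\rangle,$$
and put $q(x)=\mathsf B(x,x)$. RIP gives
$$0\le q(z)\le(\kappa-1)\|z\|_2^2\qquad\text{for all $s$-sparse }z.\tag{5}$$
If $h=x+y$ with disjoint supports, then $\mathcal A(Z)=0$ gives
$$q(x)+\mathsf B(x,y)=\kappa\|x\|_2^2.\tag{6}$$

*Case $t\ge3/2$.* Put $\omega=\ell r/(s-r)$. Let $x$ retain the first $r$ entries of $h$ together with the $j$ later entries that exceed $\omega$, and let $y=h-x$. Then $j\le s-r$ and $\|y\|_1\le\omega(s-r-j)$. By (4), $y$ is the mean of an $(s-r-j)$-sparse vector $w$ with
$$\|w\|_2^2\le\omega^2(s-r)\le\frac{\ell^2}{t-1}\|x\|_2^2=\frac{4\ell}{(\ell-1)^2}\|x\|_2^2.$$
Set $c=(\ell+1)/(\ell-1)$. The vectors $(1\pm c)x+w$ are $s$-sparse, so (6) and (5) yield
$$4c\kappa\|x\|_2^2=\mathbb E\big[q((1+c)x+w)-q((1-c)x+w)\big]\le(\kappa-1)\frac{4\ell^2+4\ell}{(\ell-1)^2}\|x\|_2^2.$$
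This simplifies to $\kappa(\ell-1)\le(\kappa-1)\ell$. Hence $\kappa\ge\ell$, a contradiction.

*Case $t<3/2$.* Here $\ell<2$ and $r\ge2$. Let $x$ retain the first $r$ entries of $h$, and let $y=h-x$. Fix an integer $j$ with $\lceil s/2\rceil\le j\le\min\{r,s\}$. Let $u$ be the restriction of $x$ to a uniformly random $j$-element subset of $\{1,\dots,r\}$. Computing the covariance of $u$ and applying (5) to $2$-sparse vectors, we get
$$\mathbb Eq(u)=\frac{j^2}{r^2}q(x)+\frac{j(r-j)}{r^2(r-1)}\sum_{i<l\le r}q(x_ie_i-x_le_l)\ge\frac{j^2}{r^2}q(x).$$
Since $s-j\le r$, (4) provides an $(s-j)$-sparse vector $w$, independent of $u$, with $\|w\|_\infty\le1$ and $\mathbb Ew=\frac{s-j}{\ell r}y$. In particular,
$$\mathbb E\|u+w\|_2^2\le\tfrac jr\|x\|_2^2+s-j\le t\|x\|_2^2.$$
With $c=(s-j)/j\in[0,1]$, inequality (5) gives
$$(1+c)\big[(1-c)q(u)+2\mathsf B(u,w)\big]=q(u+w)-q(cu-w)\le(\kappa-1)\|u+w\|_2^2.$$
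Taking expectations and multiplying by $r^2/s$, we obtain
$$(2j-s)\,q(x)+\frac{2(s-j)}\ell\,\mathsf B(x,y)\le(\kappa-1)r\|x\|_2^2.\tag{7}$$

The left side is affine in $j$, so (7) holds for all *real* $j\in[\lceil s/2\rceil,\min\{r,s\}]$. We claim that this interval contains
$$j_\star=\frac s2+\frac s{2(\ell+1)}.$$
Clearly $s/2\le j_\star\le s$. If $s$ is odd, then $s\ge3>\ell+1$, so $j_\star\ge(s+1)/2$. Finally, (2) and $\ell<2$ give $j_\star/r=(\ell-1)(\ell+2)/(2\ell)\le1$.

At $j=j_\star$ both coefficients in (7) equal $s/(\ell+1)$. By (6), we conclude that $t\kappa\le(\kappa-1)(\ell+1)$. Since $t=(\ell^2-1)/\ell$, this again forces $\kappa\ge\ell$. ∎

*Proof of Theorem 2.1, part 1.* Take $\nu=1$. The identity
$$v^\top D_1^2v=\frac1{d_2}\sum_{j=1}^{d_2}\frac1m\|\mathcal A(ve_j^\top)\|_2^2\tag{8}$$
and its analogue for $D_2$ show that $I\preceq D_1^2,D_2^2\preceq\kappa I$, as in [5, Lemma 4.8]. Hence $\sigma_i(Z)\le\sigma_i(D_1ZD_2)\le\kappa\sigma_i(Z)$ for all $i$. As in [11], we apply Mirsky's inequality $\|X+Y\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(Y)|$. For nonzero $Z\in\ker\mathcal A$, it combines with Lemma 2.2 to give
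$$\|D_1(M_\natural+Z)D_2\|_*-\|D_1M_\natural D_2\|_*\ge\sum_{i>r}\sigma_i(Z)-\kappa\sum_{i\le r}\sigma_i(Z)>0.$$
Thus $M_\natural$ is the unique minimizer of (1). ∎

### 2.2 A counterexample above the threshold

The preceding proof uses RIP twice, once for the kernel and once for the weights $D_1,D_2$. We now show that one map can be extremal in both respects. A small corner of the matrix carries a projection of the type used in [1], which fixes the kernel. The remaining entries are observed directly, with gains that fix the weights.

*Proof of Theorem 2.1, part 2.* Put $n=r+N$ and $Z_0=\operatorname{diag}(I_r,-\rho I_N)$. For $d>n$, let $X_0$ denote the leading $n\times n$ block of $X\in\mathbb R^{d\times d}$. Choose $\mathcal A$ to realize the positive semidefinite form
$$\frac1m\|\mathcal A(X)\|_2^2=\kappa\Big(\|X_0\|_F^2-\frac{\langle X_0,Z_0\rangle^2}{\|Z_0\|_F^2}\Big)+\sum_{\max\{i,j\}>n}g_{ij}X_{ij}^2,$$
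where $g_{ij}=\kappa$ if $\min\{i,j\}\le r$, and $g_{ij}=1$ otherwise.

This form is at most $\kappa\|X\|_F^2$. If $\operatorname{rank}X\le s$, then $\operatorname{rank}X_0\le s$, and von Neumann's trace inequality gives
$$\frac{\langle X_0,Z_0\rangle^2}{\|Z_0\|_F^2}\le\frac{r+(s-r)\rho^2}{r+N\rho^2}\|X_0\|_F^2\le\frac{1+(t-1)\rho^2}{1+\ell\rho}\|X_0\|_F^2=\Big(1-\frac1\ell\Big)\|X_0\|_F^2.$$
For the last equality, use $\rho=1$ and $t=\ell-1/\ell$ when $\ell\le2$. Use $(t-1)\rho^2=1/\ell$ and $\ell\rho=2/(\ell-1)$ when $\ell\ge2$. Since $\kappa\ge\ell$, the map satisfies $(s,\kappa)$-RIP with $\nu=1$.

Let $M_\natural=\operatorname{diag}(I_r,0)$. The kernel of $\mathcal A$ is spanned by $\operatorname{diag}(Z_0,0)$, so the interpolating matrices are
$$X(\tau)=\operatorname{diag}\big((1-\tau)I_r,\ \tau\rho I_N,\ 0\big),\qquad\tau\in\mathbb R.$$
By (8) and symmetry, $D_1=D_2$ is diagonal. As $d\to\infty$, the first $r$ diagonal entries of $D_1^2$ tend to $\kappa$, and the next $N$ tend to $1$. Therefore
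$$\|D_1X(\tau)D_2\|_*=p_d|1-\tau|+p_d'|\tau|,\qquad p_d\to\kappa r,\quad p_d'\to N\rho.$$
Because $\kappa r>N\rho$, the unique minimizer for large $d$ is $X(1)$. It has rank $N$ and is orthogonal to $M_\natural$. On the other hand, $\|X(\tau)\|_*=r|1-\tau|+N\rho|\tau|$ is minimized only at $\tau=0$, since $N\rho>r$. ∎

## 3 Bilinear sensing: the sharp sample size

Let $A_i=a_ib_i^\top$ for independent standard Gaussian vectors $a_i\in\mathbb R^{d}$ and $b_i\in\mathbb R^{n}$, where we abbreviate $d=d_1$ and $n=d_2$. We fix $r$ and let $d\to\infty$ with
$$m/d\to\alpha\in(r,\infty),\qquad n/d\to0,\qquad n/\log d\to\infty.\tag{9}$$
The condition $\alpha>r$ says that the measurements outnumber the degrees of freedom. The matrices $M_\natural$ are deterministic, and their nonzero singular values stay in a fixed compact subset of $(0,\infty)$.

Let $Q\sim\chi_r^2/r$, and define
$$\psi(\zeta)=\mathbb E\frac Q{\zeta+Q},\qquad\zeta\ge0.$$
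This function is strictly convex and decreases from $1$ to $0$. The convex function $\zeta+\psi(\zeta)/r-1$ is positive at $\zeta=1$ and negative for small $\zeta>0$. When $r=1$, the latter holds because the function equals $\zeta(1-\mathbb E(\zeta+Q)^{-1})$ and $\mathbb EQ^{-1}=\infty$. It therefore has a unique positive root $\zeta_r$, and $\zeta_r<1$. Set
$$\alpha_{\rm flat}=\frac r{\psi(\zeta_r)}\ <\ \alpha_{\rm norm}=\frac r{\psi(1)}.$$

**Theorem 3.1 (Sharp sample size).** *Assume (9) and $k\ge n$.*

1. *If $\alpha>\alpha_{\rm flat}$, then w.h.p. every flat solution recovers $M_\natural$.*
2. *If $\alpha<\alpha_{\rm flat}$, there is $\eta>0$ such that w.h.p. every flat solution satisfies $\|LR^\top-M_\natural\|_F\ge\eta$.*

*The same statements hold for norm-minimal solutions with $\alpha_{\rm norm}$ in place of $\alpha_{\rm flat}$.*

The pair $(\alpha_{\rm flat},\alpha_{\rm norm})$ is approximately $(2.30,2.90)$ for $r=1$ and $(4.41,4.95)$ for $r=2$. Both constants are asymptotic to $2r$ as $r\to\infty$, so the relative gain is a low-rank effect.

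### 3.1 Flatness as whitening

Let $A\in\mathbb R^{m\times d}$ and $B\in\mathbb R^{m\times n}$ have rows $a_i^\top$ and $b_i^\top$. We keep $B$ Gaussian and independent of $A$, and consider two laws for $A$.

- **(G)** $A$ has independent standard Gaussian entries.
- **(W)** $A/\sqrt m$ is uniformly distributed among matrices with orthonormal columns.

If $A$ has law (G) and $S=A^\top A/m$, then $AS^{-1/2}$ has law (W) and is independent of $S$. Since $\alpha>1$, the spectrum of $S$ lies w.h.p. in a fixed compact subset of $(0,\infty)$. Under either law, standard concentration bounds give, w.h.p.,
$$\|A\|,\|B\|\le C\sqrt m,\qquad\max_i\big|\|a_i\|_2^2/d-1\big|=o(1).\tag{10}$$
For (W), the last bound follows from $\|a_i\|_2^2/m\sim\operatorname{Beta}(\frac d2,\frac{m-d}2)$.

Let $\zeta>0$ solve $\psi(\zeta)=r/\alpha$, and define
$$\theta=\frac1\zeta\ \text{ under (G)},\qquad\theta=\frac{1-1/\alpha}\zeta\ \text{ under (W)}.$$
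We will see that norm-minimal solutions correspond to (G) and flat solutions to (W). The following proposition handles both.

**Proposition 3.2 (Recovery criterion).** *Assume (9) and either law. Let $M$ be a rank $r$ matrix, independent of $(A,B)$, whose nonzero singular values lie w.h.p. in a fixed compact subset of $(0,\infty)$. Let $E_1,E_2$ be any random matrices with $\|E_j-I\|=o(1)$, and consider*
$$\min_X\ \|E_1XE_2\|_*\quad\text{subject to}\quad\mathcal A(X)=\mathcal A(M).$$
*If $\theta<1$, then w.h.p. $M$ is the unique minimizer. If $\theta>1$, then w.h.p. every minimizer is at Frobenius distance at least a constant $\eta>0$ from $M$.*

The laws of $A$ and $B$ are invariant under orthogonal multiplication on the right. We may therefore assume that $M=[U\Sigma,\,0]$, where $U\in\mathbb R^{d\times r}$ is a uniformly random orthonormal frame independent of $(A,B)$.

Split $B=[B_0,B_1]$ and $Z=[Z_0,Z_1]$ after the first $r$ columns, and write $b_i=(\beta_i,\gamma_i)$ accordingly. Then
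$$\mathcal A(Z)=\Phi(Z_0)+\Psi(Z_1),\qquad\Phi(Z_0)_i=a_i^\top Z_0\beta_i,\quad\Psi(Z_1)_i=a_i^\top Z_1\gamma_i.$$
Identifying $\mathbb R^{d\times r}$ with $\mathbb R^d\otimes\mathbb R^r$, put $\phi_i=a_i\otimes\beta_i$ and $G=\Phi^*\Phi=\sum_i\phi_i\phi_i^\top$. The tangent space at $M$ is $T=\{Z:(I-UU^\top)Z_1=0\}$.

### 3.2 Three estimates

The first lemma shows that $\mathcal A$ is stably injective on $T$ throughout the range $\alpha>r$.

**Lemma 3.3 (Injectivity on the tangent space).** *Under either law, w.h.p.,*
$$\|\mathcal A(Z)\|_1\le Cm\|Z\|_*\ \text{ for all }Z,\qquad\|\mathcal A(Z)\|_1\ge cm\|Z\|_F\ \text{ for all }Z\in T.$$
*In particular, $\|G^{-1}\|\le C/m$ w.h.p.*

*Proof.* The upper bound follows from $\|\mathcal A(xy^\top)\|_1\le\|Ax\|_2\|By\|_2$ and (10). By rotation invariance, the probability of the lower bound is the same for every frame $U$ independent of $(A,B)$.

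Consider (G) with $U$ fixed, and choose $p\in(r/\alpha,1)$. If $\|Z\|_F=1$, then $a_i^\top Zb_i$ has the law of $g(\sum_j\sigma_j(Z)^2g_j^2)^{1/2}$ for independent standard Gaussians $g,g_j$. Jensen's inequality gives
$$\mathbb E|a_i^\top Zb_i|^{-p}\le(\mathbb E|g|^{-p})^2<\infty.$$
Since $e^{-z}\le z^{-p}$ for $z>0$, Markov's inequality yields
$$\mathbb P\{\|\mathcal A(Z)\|_1\le2\varepsilon m\}\le e^{2m}\big(\mathbb Ee^{-|a_1^\top Zb_1|/\varepsilon}\big)^m\le(C\varepsilon^p)^m.$$
Matrices in $T$ have rank at most $2r$. By the upper bound, $\|\mathcal A(\cdot)\|_1/m$ is therefore w.h.p. $C'$-Lipschitz on $T$ for a constant $C'$. The unit sphere of $T$ has an $\varepsilon/C'$-net of size at most $(3C'/\varepsilon)^{\dim T}$. Because $\dim T/m\to r/\alpha<p$, a union bound proves the lower bound with $c=\varepsilon$, for a small fixed $\varepsilon$.

For (W), write $A=A'S^{-1/2}$ with $A'$ Gaussian, and let $U$ span the range of $S^{1/2}U'$ for a fixed frame $U'$. Then $U$ is independent of $(A,B)$, and $S^{-1/2}T$ is the tangent space for $U'$. The Gaussian bound therefore transfers.

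The final claim follows from $\|\Phi(Z_0)\|_2^2\ge\|\Phi(Z_0)\|_1^2/m$. ∎

The second lemma is where the two laws differ. The factor $1-1/\alpha$ comes from inverting the sample covariance.

**Lemma 3.4 (The critical quantity).** *Under either law, $d\,\langle U,G^{-1}U\rangle=\theta+o(1)$.*

*Proof.* Write $U=\Xi(\Xi^\top\Xi)^{-1/2}$ for an independent Gaussian matrix $\Xi\in\mathbb R^{d\times r}$, so that $\|U-\Xi/\sqrt d\|_F=o(1)$. Given $G$, the variable $\langle\Xi,G^{-1}\Xi\rangle$ has mean $\operatorname{tr}G^{-1}$ and variance $2\|G^{-1}\|_F^2$. Since $\|G^{-1}\|\le C/m$ w.h.p., it suffices to prove $\operatorname{tr}G^{-1}=\theta+o(1)$.

*Law (G).* We use the standard leave-one-out argument for resolvents [12]. Fix $\varepsilon>0$, and let
$$H=(G+\varepsilon mI)^{-1},\qquad H_i=(G-\phi_i\phi_i^\top+\varepsilon mI)^{-1},\qquad\tau=\mathbb E\operatorname{tr}H\le\frac{rd}{\varepsilon m}.$$
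Let $\bar H,\bar H_i\in\mathbb R^{r\times r}$ be the partial traces of $H,H_i$ over $\mathbb R^d$. The matrix $H_i-H$ is positive semidefinite of rank at most one, with norm at most $1/(\varepsilon m)$. Thus $\|\bar H_i-\bar H\|\le1/(\varepsilon m)$, and by the Efron–Stein inequality each entry of $\bar H$ has variance $O(1/(\varepsilon^2m))$. Orthogonal invariance of the $\beta_i$ gives $\mathbb E\bar H=(\tau/r)I_r$.

Given $\beta_i$ and $H_i$, the variable $\phi_i^\top H_i\phi_i$ has mean $\beta_i^\top\bar H_i\beta_i$ and variance at most $2d\|\beta_i\|_2^4/(\varepsilon m)^2$. Hence, for each fixed $i$,
$$\phi_i^\top H_i\phi_i=\tau\|\beta_i\|_2^2/r+o(1).$$
The Sherman–Morrison formula gives
$$rd=\operatorname{tr}(HG)+\varepsilon m\operatorname{tr}H=\sum_i\frac{\phi_i^\top H_i\phi_i}{1+\phi_i^\top H_i\phi_i}+\varepsilon m\operatorname{tr}H.$$
The summands are bounded and identically distributed, so taking expectations yields
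$$\frac r\alpha=\mathbb E\frac{\tau Q}{1+\tau Q}+\varepsilon\tau+o(1).$$
Apart from the error term, the right side is continuous and strictly increasing in $\tau$. Therefore $\tau$ converges to the root $\tau_\varepsilon$ of the limiting equation, and $\operatorname{tr}H=\tau_\varepsilon+o(1)$. Moreover, $\tau_\varepsilon\to1/\zeta$ as $\varepsilon\to0$. By Lemma 3.3, w.h.p.
$$\operatorname{tr}H\le\operatorname{tr}G^{-1}\le(1+C\varepsilon)\operatorname{tr}H,$$
and so $\operatorname{tr}G^{-1}=1/\zeta+o(1)$.

*Law (W).* Write $A=A'S^{-1/2}$ with $A'$ Gaussian. The Gram operator of $A'$ is $G'=(S^{1/2}\otimes I)G(S^{1/2}\otimes I)$. Hence $\operatorname{tr}G'^{-1}=\operatorname{tr}(KS^{-1})$, where $K\succeq0$ is the partial trace of $G^{-1}$ over $\mathbb R^r$. The matrix $K$ is independent of $S$, and $\operatorname{tr}K=\operatorname{tr}G^{-1}$.

Given $K$, the ratio $\operatorname{tr}G'^{-1}/\operatorname{tr}G^{-1}$ is thus a convex combination of variables $x^\top S^{-1}x$ with fixed unit vectors $x$. Each has the law of $m/\chi^2_{m-d+1}$, which converges in $L^1$ to $\alpha/(\alpha-1)$. The ratio has the same limit, so $\operatorname{tr}G^{-1}=(1-1/\alpha)/\zeta+o(1)$. ∎

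The third lemma bounds the cost of fitting an arbitrary residual with the columns that $M$ does not use. We include sign matrices for use in Section 4.

**Lemma 3.5 (Cost of fitting a residual).** *Let $A\in\mathbb R^{m\times d}$ be deterministic, with $\|A\|^2\le Cd$ and $\min_i\|a_i\|_2^2\ge(1-o(1))d$. Let $B_1\in\mathbb R^{m\times n'}$ have independent standard Gaussian or uniform $\pm1$ entries, where $n'/\log m\to\infty$. Then w.h.p. every $z\in\mathbb R^m$ equals $\Psi(W)$ for some $W$ with*
$$\|W\|_*\le(1+o(1))\|z\|_2/\sqrt d.$$

*Proof.* Put $K=AA^\top$, and let $\Delta_j$ be the diagonal matrix formed from the $j$th column of $B_1$. Then $\Psi\Psi^*=\sum_jX_j$, where the matrices $X_j=\Delta_jK\Delta_j\succeq0$ are independent and $\mathbb EX_j=\operatorname{diag}(\|a_i\|_2^2)$. In particular, $\mathbb EX_j-X_j\preceq\|K\|I$. By sign symmetry $\mathbb EX_j^2$ is diagonal, with entries at most $3\sum_lK_{il}^2\le3\|K\|^2$.

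The matrix Bernstein inequality [14, Theorem 1.4] requires only this one-sided bound on the summands. It gives
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_j(\mathbb EX_j-X_j)\Big)\ge u\Big\}\le m\exp\Big(\frac{-u^2/2}{3n'\|K\|^2+\|K\|u/3}\Big).$$
For $u=\varepsilon dn'$ with fixed $\varepsilon>0$, the right side tends to zero. Hence $\Psi\Psi^*\succeq(1-o(1))dn'I$. Now take $W=\Psi^*(\Psi\Psi^*)^{-1}z$ and use $\|W\|_*\le\sqrt{n'}\|W\|_F$. ∎

### 3.3 Proofs of the threshold

For recovery we use a least-squares dual certificate [4], truncated and combined with $\ell_1$ isometry bounds in the manner of [3]. For failure we build an interpolant of smaller norm.

*Proof of Proposition 3.2.* All estimates below hold w.h.p.

*Suppose $\theta<1$.* Let $\lambda=\Phi(G^{-1}U)$. Then $\Phi^*\lambda=U$, and $d\|\lambda\|_2^2=\theta+o(1)$ by Lemma 3.4. We have $\lambda_i=\langle G^{-1}\phi_i,U\rangle$. Since $\phi_i^\top G^{-1}\phi_i\le1$, we also have $\|G^{-1}\phi_i\|_2^2\le\|G^{-1}\|\le C/m$. Each column of $U$ is uniform on the sphere, so averaging over $U$ alone gives $\mathbb E_U\lambda_i^4\le C/m^4$.

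Put $\omega=(m/n)^{1/4}\to\infty$ and $\lambda_i'=\lambda_i\mathbf 1\{|\lambda_i|\le\omega/m\}$. Then $\mathbb E_U(\lambda_i-\lambda_i')^2\le C/(\omega m)^2$. Define
$$F=A^\top\operatorname{diag}(\lambda'),\qquad Y=\mathcal A^*(\lambda')=[FB_0,\,FB_1]=[Y_0,Y_1].$$
By (10),
$$\mathbb E_U\|Y_0-U\|_F^2\le\|A\|^2\|B_0\|_F^2\frac C{(\omega m)^2}\le\frac C{\omega^2},\qquad\|F\|_F^2\le\theta+o(1),\qquad\sqrt n\|F\|\le\frac C\omega.$$
The Gaussian matrix $B_1$ is independent of $(F,U)$. Gordon's inequality and Gaussian concentration [8, Propositions 10.1 and 10.3] give $\|FB_1\|\le\|F\|_F+2\sqrt n\|F\|$ with probability at least $1-e^{-n/2}$. Also, $\mathbb E_{B_1}\|U^\top FB_1\|_F^2\le nr\|F\|^2$. Altogether,
$$\|Y_0-U\|_F=o(1),\qquad\|U^\top Y_1\|_F=o(1),\qquad\|Y_1\|\le\sqrt\theta+o(1).$$

Let $Z\in\ker\mathcal A$ and $Z_\perp=(I-UU^\top)Z_1$. Applying Lemma 3.3 to $Z-[0,Z_\perp]\in T$ and to $[0,Z_\perp]$ gives $\|Z\|_*\le C\|Z_\perp\|_*$. Moreover,
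$$0=\langle Y,Z\rangle=\langle U,Z_0\rangle+\langle Y_0-U,Z_0\rangle+\langle U^\top Y_1,U^\top Z_1\rangle+\langle Y_1,Z_\perp\rangle.$$
It follows that, simultaneously for all $Z\in\ker\mathcal A$,
$$\partial_M(Z)=\langle U,Z_0\rangle+\|Z_\perp\|_*\ge(1-\sqrt\theta-o(1))\|Z_\perp\|_*\ge\eta\|Z\|_*.$$

The matrix $M'=E_1ME_2$ has rank $r$, and $\|M'-M\|=o(1)$. As the nonzero singular values stay in a compact subset of $(0,\infty)$, the polar factors and singular projections of $M'$ and $M$ differ by $o(1)$ in operator norm. By (3), $|\partial_{M'}(E_1ZE_2)-\partial_M(Z)|\le o(1)\|Z\|_*$ uniformly in $Z$. Hence $\|E_1(M+Z)E_2\|_*>\|M'\|_*$ for every nonzero $Z\in\ker\mathcal A$.

*Suppose $\theta>1$.* Put $P=G^{-1}U/\langle U,G^{-1}U\rangle$. Lemmas 3.3 and 3.4 give
$$\langle U,P\rangle=1,\qquad\|P\|_F\le C,\qquad\|\Phi(P)\|_2^2=\frac d{\theta+o(1)}.$$
By Lemma 3.5, there is $W$ with $\Psi(W)=\Phi(P)$ and $\|W\|_*\le\theta^{-1/2}+o(1)$. Thus $X_\tau=[U\Sigma-\tau P,\ \tau W]$ is feasible for every $\tau>0$. Factoring its first block as $(U\Sigma^{1/2}-\tau P\Sigma^{-1/2})\Sigma^{1/2}$, we find
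$$\begin{aligned}\|X_\tau\|_*&\le\tfrac12\|U\Sigma^{1/2}-\tau P\Sigma^{-1/2}\|_F^2+\tfrac12\operatorname{tr}\Sigma+\tau\|W\|_*\\&\le\|M\|_*-\tau\big(1-\theta^{-1/2}-o(1)\big)+C\tau^2.\end{aligned}$$
Fix a small constant $\tau$. Every minimizer $\hat X$ then satisfies $\|\hat X\|_*\le(1+o(1))\|X_\tau\|_*\le\|M\|_*-\eta$. Consequently,
$$\sqrt r\,\|\hat X-M\|_F\ge\langle[U,0],M-\hat X\rangle\ge\|M\|_*-\|\hat X\|_*\ge\eta.\qquad∎$$

*Proof of Theorem 3.1.* Since $k\ge n$, the rank constraint in (1) is vacuous. For norm-minimal solutions, apply Proposition 3.2 under (G) with $E_1=I$ and $E_2=I$. As $\psi$ is decreasing, $1-\theta$ has the sign of $\zeta-1$, which is the sign of $\alpha-\alpha_{\rm norm}$.

For flat solutions, we have
$$D_1^2=\frac1m\sum_i\frac{\|b_i\|_2^2}na_ia_i^\top,\qquad D_2^2=\frac1m\sum_i\frac{\|a_i\|_2^2}db_ib_i^\top.$$
By (9), all the scalar weights tend to $1$ uniformly, and $\|B^\top B/m-I\|=o(1)$. Therefore $E_1=(S^{-1/2}D_1^2S^{-1/2})^{1/2}$ and $E_2=D_2$ satisfy $\|E_j-I\|=o(1)$. In the variable $\tilde X=S^{1/2}X$,
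$$\|D_1XD_2\|_*=\|E_1\tilde XE_2\|_*,\qquad a_i^\top Xb_i=(S^{-1/2}a_i)^\top\tilde Xb_i.$$
The design $AS^{-1/2}$ has law (W), and the target $S^{1/2}M_\natural$ is independent of $(AS^{-1/2},B)$. So Proposition 3.2 applies, and the change of variable distorts distances by bounded factors.

Finally, $1-\theta$ now has the sign of $\zeta-1+1/\alpha=\zeta+\psi(\zeta)/r-1$. This is the sign of $\zeta-\zeta_r$, and hence of $\alpha-\alpha_{\rm flat}$. ∎

## 4 Sign measurements and recovery at the dimension count

Rank one matrices have $d_1+d_2-1$ degrees of freedom. This section exhibits an isotropic design and a target for which that many measurements suffice for flat minima. The argument bounds the sharpness one sample at a time, as Wen, Li, and Ma [15] did for two-layer networks.

**Theorem 4.1 (Recovery at the dimension count).** *Let $A_i=a_ib_i^\top$, where all entries of the $a_i$ and $b_i$ are independent uniform signs. Let $M_\natural=e_1e_1^\top$, and suppose $d_1\ge d_2$, $d_2/\log d_1\to\infty$, and $k\ge d_2$.*

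1. *If $m\ge d_1+d_2-1$, then w.h.p. every flat solution recovers $M_\natural$.*
2. *If in addition $m\le(2-\varepsilon)d_1+d_2$ for a fixed $\varepsilon\in(0,1)$, then w.h.p. no norm-minimal solution recovers $M_\natural$.*

*Proof.* Multiplying each $a_i$ and $b_i$ by its own first entry leaves $f$ unchanged. We may therefore take $A=[\mathbf 1,A']$ and $B=[\mathbf 1,B']$, where $A',B'$ are independent sign matrices. All observations then equal $1$.

After random sign changes of its rows, $[\mathbf 1,A',B']$ is an $m\times(d_1+d_2-1)$ matrix of independent signs. A large square sign matrix is nonsingular w.h.p. [9], so $[\mathbf 1,A',B']$ has full column rank w.h.p.

In this model $mD_1^2=A^\top A$ and $mD_2^2=B^\top B$ exactly. Every interpolating pair satisfies $\langle AL,BR\rangle=m$, and thus
$$m(\|D_1L\|_F^2+\|D_2R\|_F^2)=2m+\|AL-BR\|_F^2.$$
The value $2m$ is attained at $L=e_1v^\top$, $R=e_1v^\top$ for any unit vector $v$. So every flat solution has $AL=BR$. Full column rank forces $L=e_1v^\top$ and $R=e_1v^\top$ for some $v$, and interpolation forces $\|v\|_2=1$. This proves part 1.

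For part 2, let $\Pi$ project onto the orthogonal complement of the range of $[A',B']$, and write $z=\Pi\mathbf 1=\mathbf 1+A'p+B'q$. By sign symmetry, $\|z\|_2^2$ has the law of $\xi^\top\Pi\xi$ for an independent sign vector $\xi$. Given $\Pi$, this variable has variance at most $2m$ and mean $\operatorname{tr}\Pi$. Since $\operatorname{tr}\Pi=m-d_1-d_2+2$ w.h.p., we get $\|z\|_2^2\le(1-\varepsilon+o(1))d_1$.

Lemma 3.5, applied to $(A',B')$, gives w.h.p. a matrix $W$ with $\|W\|_*<1$ and $a_i'^\top Wb_i'=z_i$ for all $i$. Then
$$Z=\begin{pmatrix}-1&-q^\top\\-p&W\end{pmatrix}$$
lies in $\ker\mathcal A$, and $\partial_{M_\natural}(Z)=-1+\|W\|_*<0$. Hence $M_\natural$ does not minimize the nuclear norm among interpolants. ∎

## 5 Conclusion and discussion on aspect ratio

Flatness weights the nuclear norm by the second moments of the observed design. Far from the recovery threshold these weights matter little, but near it they decide the outcome. An adversary who is constrained only by RIP can concentrate the weights on the ground truth, which lowers the admissible $\kappa$ from order $t$ to order $t^{1/3}$. For Gaussian bilinear sensing of tall matrices, the same weights whiten the sample and strictly lower the number of measurements needed.

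Theorem 3.1 does not cover matrices with $d_2$ proportional to $d_1$. Our certificate is independent of $B_1$, which is possible only because the tangent constraints involving $B_1$ are negligible when $d_2\ll d_1$. Theorem 4.1 shows that the advantage of flatness can persist for square matrices. We leave open whether it persists for the square Gaussian bilinear ensemble.
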